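# When Do Tangent Sections Help? Recovering Edges from Several Tomographic Scans

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Radon transform, $m$-plane transform, support function, edge detection, sequential design, minimax estimation.

**Abstract**

An image in $\mathbb R^d$ jumps across the boundary of a smooth convex body, and $n$ noisy integrals of the image over $m$-dimensional flats are measured. The transform is singular only at flats tangent to the edge. We ask whether it pays to aim at these flats, and how many successive scans this takes. We find the minimax exponent of the Hausdorff risk for every $d$, every $m$ and every number of scans. There is a critical dimension: for $m\ge3$ no aiming strategy gains more than a constant factor. For planes the gain is polynomial, and two scans obtain all of it if the edge is $C^3$. For lines every additional scan improves the exponent, and the number of scans needed is of order $\ln\ln n$.

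## 1 Introduction

This paper is about the choice of measurements for recovering a convex edge from tomographic data. The Radon transform of an image with an edge is singular at the lines tangent to the edge [Quinto (1993)]. For a convex edge these lines form a cusp curve, the graph of the support function. Goldenshluger and Spokoiny (2004, 2006) recover the edge by probing a thin neighbourhood of this curve. In white noise of level $\sigma=n^{-1/2}$ they obtain the rate $n^{-2/5}$, optimal up to a logarithm. Candès and Donoho (2002) treat recovery of the whole image in the same model.

A probe of this kind responds to a very small part of the data. This suggests locating the cusp with one scan and spending the next scan close to it. Beams are indeed aligned with edges in recent algorithms; see Helin, Hyvönen and Puska (2022), Lin et al. (2024), and Dinh, Di and Menickelly (2026). That work concerns design criteria and numerical performance rather than minimax rates.

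For directly observed images, sequential designs were studied by Korostelev (1999), Hall and Molchanov (2003), and Castro and Nowak (2008). Lan, Banerjee and Michailidis (2009) analyse multistage estimation of a single change point. Integration over $m$-dimensional flats produces a cusp of order $m/2$. If the transform were a generic function with such a cusp, the results of Castro and Nowak would suggest the sequential rate $n^{-\beta/(m\beta+d-1)}$ for a $C^\beta$ edge. But a flat which is far from tangent also crosses the edge, and it does so in many places at once. Are the flats that carry the singularity also the most informative ones? If so, how many scans does it take to exploit them?

We show that with $k$ scans the minimax Hausdorff risk is $n^{-\gamma_k}$ up to a logarithmic factor, where $\gamma_k$ is given in (7). For an unrestricted number of scans we find the exact order of the risk. The suggested exponent is correct for lines and planes. For $m\ge3$, however, one scan with randomly placed flats is already optimal, and for $m\ge4$ it beats the suggested rate. For planes, the number of scans needed is finite exactly when $\beta>2$. The main new ingredients are a bound on the information carried by a flat of given depth, a probe that attains this bound, and a lower bound for a limited number of scans. To our knowledge, neither the threshold $m=3$ nor the dependence on $k$ has been published before.

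Section 2 contains the model and two geometric lemmas. The procedure is constructed in Section 3, and the main results are stated in Section 4. Sections 5 and 6 give examples and remarks. All proofs are in the Appendix.

## 2 Problem formulation and preliminaries

**The observation model.** Fix $1\le m<d$. Let $S$ be the unit sphere of $\mathbb R^d$ and $B(x,\rho)$ a closed ball. A *flat* is a set $P=y+E$, where $E$ is an $m$-dimensional subspace and $y\in E^\perp$. We write $\pi$ for the projection onto $E^\perp$, and $dP=dy\,dE$, where $dE$ is the invariant probability measure. The observations are
$$Y_i=(\mathcal Rf)(P_i)+W_i,\qquad (\mathcal Rf)(P)=\int_Pf, \tag{1}$$
with independent standard Gaussian errors $W_i$.

A *$k$-scan procedure* makes at most $n$ measurements in $k$ successive groups and returns a compact convex set $\hat G$. The number and positions of the flats in a group may depend on the earlier groups and on auxiliary randomness. Repeated flats are allowed.

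**Functional class.** Fix $\beta\ge2$, $L\ge1$ and $0<r<1/2<R$. The support function of a convex body $G$ is $g(u)=\max_{x\in G}x\cdot u$, $u\in S$. The class $\mathcal F$ consists of the functions $f=f_0+f_1\mathbf 1_G$ such that

(A) $f_0$ and $f_1$ have $C^\beta(\mathbb R^d)$ norm at most $L$, $f_0$ vanishes outside $B(o,2)$, and $|f_1|\ge1/L$ on $G$;

(B) $G$ is convex, $B(o,r)\subset G\subset B(o,1)$, $\|g\|_{C^\beta(S)}\le L$, and the principal radii of curvature of $\partial G$ lie in $[r,R]$.

Both intensities $f_0,f_1$ are unknown. Let $\mathcal G$ be the class of bodies satisfying (B). The Hausdorff distance is $d_\infty(G,G^*)=\|g-g^*\|_\infty$, and the minimax risk is
$$\mathcal E_{n,k}=\inf_{k\text{-scan procedures}}\ \sup_{f\in\mathcal F}\ \mathbb E\,d_\infty(\hat G,G).$$
The fully sequential risk is $\mathcal E_{n,\infty}=\mathcal E_{n,n}$. Positive constants $c,C,\dots$ depend only on $d,m,\beta,r,R,L$. Throughout,
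$$\kappa=(3-m)/2 .$$

**Support functions of convex sets.** We use the following standard facts; for the convex geometry see Schneider (1993).

(i) The boundary point of $G\in\mathcal G$ with outer normal $u$ is $q(u)=g(u)u+\nabla g(u)$. The map $q$ is $2R$-Lipschitz. By Blaschke's rolling theorem, $B(q(u)-ru,r)\subset G\subset B(q(u)-Ru,R)$. Hence
$$\tfrac r2|u-v|^2\le g(v)-q(u)\cdot v\le\tfrac R2|u-v|^2,\qquad (q(u)-q(v))\cdot(u-v)\ge r|u-v|^2. \tag{2}$$

(ii) If $G,G^*\in\mathcal G$ and $H=d_\infty(G,G^*)$, the Landau–Kolmogorov inequality gives $|\nabla(g-g^*)|\le CH^{1-1/\beta}$. In particular $|q-q^*|\le C\sqrt H$.

(iii) Let $K\subset\mathbb R^j$ be a convex body. The points of a ball of radius $b$ that lie within distance $\rho$ of $\partial K$ have volume at most $C\rho b^{j-1}$. This follows from the coarea formula, since the level sets of the signed distance to $\partial K$ are convex surfaces.

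**The depth of a flat.** The *depth* of $P=y+E$ is
$$t_G(P)=\min_{v\in S\cap E^\perp}\{g(v)-y\cdot v\}.$$
It is the distance from $y$ to the boundary of the shadow $\pi G$, counted positively inside. Tangent flats have depth zero, and adding a constant to $g$ adds the same constant to $t_G$. By (i), the shadow lies between a tangent ball of radius $r$ and a half-space. Therefore
$$|t_G(P)|\le|s|+|y'|^2/(2r)\quad\text{if } y=\pi q(v)+sv+y',\quad v\in S\cap E^\perp,\ y'\perp v. \tag{3}$$

The first lemma measures how well a flat sees a local change of the edge. For $0<\ell\le1$, $0<h\le r\ell^2/4$ and $z\in S$, put
$$A(g,z)=\{q(v)+sv:\ v\in S,\ |v-z|\le5\ell,\ |s|\le h\},\qquad a(P;g,z)=\operatorname{vol}_m(P\cap A(g,z)).$$

**Lemma 1.** *Let $G\in\mathcal G$.*

*(a) If $G^*\in\mathcal G$, $|g-g^*|\le h$, and $g(v)=g^*(v)$ for $|v-z|>4\ell$, then $G\triangle G^*\subset A(g,z)$.*

*(b) Put $\tau=|t_G(P)|+h$. Then $a(P;g,\cdot)=0$ if $\tau>2$, and always*
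$$\int_Sa^2(P;g,z)\,dz\le C\,\ell^{d-1}h^2\min(\ell,\sqrt\tau)^{m-1}\tau^{-\kappa}. \tag{4}$$

The power of $\tau$ explains the critical dimension. A flat of depth $\tau$ crosses the edge at an angle of order $\sqrt\tau$, which magnifies the squared signal by $1/\tau$. It crosses along a surface whose area is only of order $\tau^{(m-1)/2}$. The two effects balance at $m=3$.

**The probe functional.** Fix a Schwartz function $\psi$ on $\mathbb R^{d-1}\times\mathbb R$. We require its Fourier transform to be real, to depend only on $|\xi'|$ and $|\xi_d|$, to be supported in $\{|\xi'|\le1,\ 1\le|\xi_d|\le2\}$, and to be nonzero at $(0,3/2)$. For a width $b$, a thickness $w$, a centre $z\in\mathbb R^d$ and a normal $u\in S$, let
$$\psi_{z,u}(x)=b^{1-d}w^{-1}\,\psi\Big(\frac{(x-z)'}b,\ \frac{(x-z)\cdot u}w\Big),$$
where the prime denotes the component orthogonal to $u$. The probe functional is $\langle f,\psi_{z,u}\rangle$. For $w\asymp b^2$ the probes resemble the curvelets of Candès and Donoho (2002). Here the ratio $w/b$ will be set by the accuracy of the preceding scan.

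**Lemma 2.** *There are $\eta,c_0\in(0,1)$ with the following property. Let $b^2/\eta\le w\le b$, let $f,f^*\in\mathcal F$, and suppose that*
$$H:=d_\infty(G,G^*)=g(u)-g^*(u)\ge(b/\eta)^\beta .$$
*Then some $z$ with $|z-q(u)|\le b$ and $|z\cdot u-g(u)|\le w$ satisfies*
$$|\langle f-f^*,\psi_{z,u}\rangle|\ge c_0\min(1,H/w).$$

The probe functional is a linear functional of $\mathcal Rf$. The measure $|\xi|^m d\xi$ on $E^\perp$, averaged over $E$, is a multiple of Lebesgue measure on $\mathbb R^d$. Fourier inversion therefore gives the filtered backprojection formula
$$\langle f,\psi_{z,u}\rangle=\int V_{z,u}\,\mathcal Rf\,dP,\qquad V_{z,u}(y+E)=c_{d,m}\int_{E^\perp}|\xi|^m\hat\psi_{z,u}(\xi)e^{i\xi\cdot y}d\xi. \tag{5}$$

## 3 Estimation procedure

Define
$$\gamma_1=\frac{\beta}{2\beta+d+m-2},\qquad \theta=\gamma_1\max(\kappa,0),\qquad
\gamma_\infty=\begin{cases}\beta/(m\beta+d-1),&m\le2,\\ \gamma_1,&m\ge3,\end{cases} \tag{6}$$
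$$\gamma_0=0,\qquad\gamma_k=\min\{\gamma_1(1+\theta+\dots+\theta^{k-1}),\ \gamma_\infty\}. \tag{7}$$
Direct calculation shows that $\gamma_\infty\le\gamma_1/(1-\theta)<1$. The first inequality is strict exactly when $m=2$ and $\beta>2$.

Each scan starts from a pilot $\tilde G\in\mathcal G$ of accuracy $\epsilon$ and aims at accuracy $h$. To ensure measurability, every selection below takes the first suitable element of a fixed dense sequence (dense in $d_\infty$ for bodies, and also in $L_1$ for images). If some step cannot be carried out, the scan returns $\tilde G$.

**One scan, $m\ge2$.** Put $b=\eta h^{1/\beta}$, $w=b\sqrt\epsilon$ and $\lambda=c_0\eta h/(5w)$. Measure $N=\lceil C_2h^{-1/\gamma_1}\epsilon^\kappa\ln n\rceil$ independent flats drawn from the density
$$p(P)\ \propto\ \{1+t^2_{\tilde G}(P)/\epsilon^2\}^{-1}\,\mathbf 1\{|y|\le2\}.$$
Estimate the probe functional by
$$\hat\Lambda(z,u)=\frac1N\sum_{i=1}^NY_i\,\frac{V_{z,u}(P_i)}{p(P_i)}.$$
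Call $(z,u)$ *admissible* if $|z-\tilde q(u)|\le C_1\sqrt\epsilon$ and $|z\cdot u-\tilde g(u)|\le C_1\epsilon$. Let $\mathcal N$ be a maximal $h^2$-separated set of admissible pairs. Select $f^*\in\mathcal F$ with
$$d_\infty(G^*,\tilde G)\le2\epsilon,\qquad\max_{\mathcal N}|\hat\Lambda(z,u)-\langle f^*,\psi_{z,u}\rangle|\le2\lambda,$$
and return $G^*$.

**One scan, $m=1$.** Put $b=\eta_1h^{1/\beta}$, $\delta=h/10$ and $\lambda=r\sqrt\delta/(2L)$. Let $e$ run through a maximal $b$-separated subset of a fixed great circle, and $\omega$ through such a subset of $S\cap e^\perp$. Let $\rho_G(e,\omega)$ be the largest $s$ for which the line $s\omega+\mathbb Re$ meets $G$.

For each pair $(e,\omega)$, measure the lines with offsets
$$s_\nu=\rho_{\tilde G}(e,\omega)+\nu\delta,\qquad\nu\in\mathbb Z,\quad|\nu|\le\epsilon/(r\delta)+3,$$
each $\lceil C_2h^{-1}\ln n\rceil$ times, and form the means $\bar Y_\nu$. Let $\hat\rho(e,\omega)$ be the largest $s_\nu$ with $|\bar Y_\nu-\bar Y_{\nu+1}|\ge\lambda$. Return a body $G^*\in\mathcal G$ with $|\rho_{G^*}-\hat\rho|\le3\delta$ for all pairs.

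**Lemma 3.** *The constants $C_1,C_2,\eta_1$ and $h_*>0$ can be chosen so that the following holds. Let $1/n\le h\le h_*$, $h\le\epsilon\le1$ and $d_\infty(G,\tilde G)\le\epsilon$. If $m\ge2$, assume also that $\epsilon\ge h^{2/\beta}$. Then the scan uses at most*
$$Ch^{-1/\gamma_1}\epsilon^{\kappa}\ln n \tag{8}$$
*measurements, and $d_\infty(G^*,G)\le h$ with probability at least $1-n^{-2}$. The bound (8) also holds when the pilot is inaccurate.*

**The sequence of scans.** Let $k_0=\lceil\ln\ln n/\ln(1/\theta)\rceil$ for $m\le2$, and $k_0=1$ for $m\ge3$. If $k>k_0$, replace $k$ by $k_0$. For a large constant $K$ put
$$h_0=1,\qquad h_j=K2^{k-j}(\ln n/n)^{\gamma_j},\quad1\le j\le k.$$
The first pilot is $B(o,1/2)$, and each later pilot is the output of the preceding scan. Scan $j$ uses $h=h_j$. It uses $\epsilon=h_{j-1}$ if $m=1$, and $\epsilon=\max(h_{j-1},h_j^{2/\beta})$ if $m\ge2$. The last output is $\hat G$.

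## 4 Theoretical properties

**Bounds on the risk.** The next three theorems hold for $n\ge n_0$. Neither $n_0$ nor the constants depend on $k$.

**Theorem 1.** *For $1\le k\le n$ the procedure of Section 3 uses at most $n$ measurements, and*
$$\sup_{f\in\mathcal F}\mathbb E\,d_\infty(\hat G,G)\le C(\ln n/n)^{\gamma_k}.$$
*For $k\ge k_0$ the right-hand side may be replaced by $C(\ln n/n)^{\gamma_\infty}$.*

**Theorem 2.** $\ \mathcal E_{n,\infty}\ge c\,(\ln n/n)^{\gamma_\infty}$.

**Theorem 3.** *For $1\le k\le n$,* $\ \mathcal E_{n,k}\ge c\,k^{-3}(n\ln n)^{-\gamma_k}$.

Thus $\gamma_k$ is the minimax exponent for each fixed $k$, and $\mathcal E_{n,\infty}\asymp(\ln n/n)^{\gamma_\infty}$.

**The number of scans.** Say that $k_n$ scans *suffice* if $\mathcal E_{n,k_n}=O(\mathcal E_{n,\infty})$.

**Theorem 4.** *(a) One scan suffices if and only if $m\ge3$.*

*(b) If $m=2$ and $\beta>2$, then $k_n$ scans suffice if and only if, for all large $n$,*
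$$k_n\ge k^*=\left\lceil\ln\frac{4\beta+2d-2}{\beta-2}\Big/\ln\frac{4\beta+2d}{\beta}\right\rceil .$$
*Here $k^*=2$ exactly when $2\beta^2+(d-5)\beta\ge2d$, and in particular whenever $\beta\ge3$.*

*(c) If $m=1$, or $m=\beta=2$, then $\lceil\ln\ln n/\ln(1/\theta)\rceil$ scans suffice. Every sufficient sequence satisfies*
$$k_n\ge\frac{\ln\ln n-\ln\ln\ln n}{\ln(1/\theta)}-O(1).$$

## 5 Examples

The table evaluates (7) in several cases.

| Measurements | $\beta$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\gamma_\infty$ | Scans needed |
|---|---|---|---|---|---|---|
| lines in $\mathbb R^2$ | 2 | 2/5 | 14/25 | 78/125 | 2/3 | $\sim\ln\ln n/\ln(5/2)$ |
| lines in $\mathbb R^3$ | 2 | 1/3 | 4/9 | 13/27 | 1/2 | $\sim\ln\ln n/\ln3$ |
| planes in $\mathbb R^3$ | 2 | 2/7 | 16/49 | 114/343 | 1/3 | $\sim\ln\ln n/\ln7$ |
| planes in $\mathbb R^3$ | 3 | 1/3 | 3/8 | 3/8 | 3/8 | 2 |
| hyperplanes in $\mathbb R^4$ | 2 | 2/9 | 2/9 | 2/9 | 2/9 | 1 |

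The first row corresponds to the setting of Goldenshluger and Spokoiny. Up to logarithms, splitting the same measurements between two scans turns their rate $\sigma^{4/5}$ into $\sigma^{28/25}$, and no two-scan procedure does better. For planes in $\mathbb R^3$, two scans suffice exactly when $\beta\ge(1+\sqrt{13})/2\approx2.30$.

## 6 Concluding remarks

1. For $m\ge3$, aiming does not fail for lack of a good pilot. All bodies in the proof of Theorem 2 lie within the target accuracy of one known ball. Tangent flats simply carry no more information, in order of magnitude, than deep ones.

2. For $m=2$ the bound (4) stops increasing once $\tau\le\ell^2$. When $\beta>2$, the depth $\ell^2$ is much larger than the target accuracy $\ell^\beta$. A comparatively crude pilot is then enough, which is why finitely many scans suffice.

3. For fixed $k$ with $\gamma_k<\gamma_\infty$, our bounds differ by a power of $\ln n$, and we have not determined the correct power. Bodies with corners or flat faces are not covered.

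4. The procedure uses the parameters of the class, and we make no claim about the computational cost of selecting $G^*$. In the plane this selection can be avoided. There $\rho_G(e,\omega)=g(\omega)$, so piecewise polynomial interpolation of $\hat\rho$ already recovers $g$ to within $Ch$.

## Appendix

### Proof of Lemma 1

(a) A point $x\in G^*\setminus G$ has the form $q(v)+sv$ with $0<s\le h$. Then $g^*(v)\ge x\cdot v>g(v)$, so $|v-z|\le4\ell$.

A point $x\in G\setminus G^*$ has the form $q(v)-sv$ with $s=\operatorname{dist}(x,\partial G)$. There is $v_1\in S$ with $x\cdot v_1>g^*(v_1)$, and necessarily $|v_1-z|\le4\ell$. We have $s\le g(v_1)-x\cdot v_1\le h$, whence $g(v_1)-q(v)\cdot v_1\le2h$. By (2), $|v-v_1|^2\le4h/r\le\ell^2$. Thus $|v-z|\le5\ell$.

(b) Let $D(x)=\max_{v\in S}\{x\cdot v-g(v)\}$ be the signed distance to $\partial G$. It is convex. Put $t=t_G(P)\le1$ and $\Sigma=P\cap\{|D|\le h\}$, so that $P\cap A(g,z)\subset\Sigma$. If $t<-h$, which is the case when $\tau>2$, then $\Sigma$ is empty. Assume $t\ge-h$.

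If $v$ attains the minimum defining $t$, then $P\subset\{x\cdot v=g(v)-t\}$. The outer ball in (i) therefore shows that $P\cap\{D\le h\}$ has diameter at most $C\sqrt\tau$. We claim that every ball $B$ of radius $b\ge\sqrt h$ satisfies
$$\operatorname{vol}_m(\Sigma\cap B)\le Ch\tau^{-1/2}\min(b,\sqrt\tau)^{m-1}. \tag{9}$$
If $t\le4h/r$, then $\tau\asymp h$ and the diameter bound gives (9).

Let $t>4h/r$. Since $|y|\le1$, we have $(1+t)y\in\pi G$. So $P$ contains a point $x_0\in(1+t)^{-1}G$, and $D(x_0)\le-rt/2$. Along any ray in $P$ from $x_0$, the function $D$ rises by at least $rt/4$ before reaching $-h$, and does so within distance $C\sqrt t$. By convexity its slope from then on is at least $c\sqrt t$. Hence $\Sigma$ lies within $Ch/\sqrt t$ of the relative boundary of $P\cap G$. Now (9) follows from (iii) and the diameter bound.

Since $A(g,z)\subset B(q(z),C\ell)$, (9) gives
$$\sup_za(P;g,z)\le Ch\tau^{-1/2}\min(\ell,\sqrt\tau)^{m-1}.$$
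By (2), a given point belongs to $A(g,z)$ only for $z$ in a set of diameter at most $C\ell$. Therefore
$$\int_Sa(P;g,z)\,dz\le C\ell^{d-1}\operatorname{vol}_m\Sigma\le C\ell^{d-1}h\tau^{(m-2)/2}.$$
The product of these two bounds gives (4). ∎

### Proof of Lemma 2

Use the coordinates $x=q(u)+bX+wsu$, with $X\perp u$. For a tempered distribution $F$ in $(X,s)$ put
$$\|F\|_*=\max_{|\zeta|\le1}|\langle F,\psi(\cdot-\zeta)\rangle|.$$
With $\mu=H/w$, it suffices to show that $\|f-f^*\|_*\ge c_0\min(1,\mu)$. Note that $w\le b\le\eta$. The constants in the error terms below do not depend on $\eta$.

If $\|F\|_*=0$, the analytic function $F*\psi$ vanishes identically. Hence
$$\|F\|_*=0\quad\Longrightarrow\quad\hat F=0\text{ near }(0,3/2). \tag{10}$$

*Flattening the edges.* Write $\chi_\mu=\mathbf 1\{s<-\mu\}$ and $\chi_\infty=0$. For a polynomial $Q(X,s)$ of degree less than $\beta$, let $|Q|$ be the largest modulus of its coefficients.

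Inside $B(q(u),r)$, the inner ball in (i) shows that $\mathbf 1_G$ and $\chi_0$ differ only where $|s|\le b^2|X|^2/(rw)\le\eta|X|^2/r$. Outside this ball, $|(X,s)|\ge r/\eta$. Since $u$ maximizes $g-g^*$, we have $q^*(u)=q(u)-Hu$, and the same argument applies to $G^*$ and $\chi_\mu$. The rapid decay of $\psi$ gives the first two of the bounds
$$\|Q(\mathbf 1_G-\chi_0)\|_*\le C\eta|Q|,\qquad\|\mathbf 1_{G^*}-\chi_\mu\|_*\le C\eta,\qquad\|f_0-f_0^*\|_*\le Cb^\beta. \tag{11}$$
The third follows from Taylor's formula, because $\psi$ is orthogonal to all polynomials.

Put $\alpha=f_1(q(u))$ and $\alpha^*=f_1^*(q(u))$. We distinguish two cases, using a small constant $\mu_0$.

*The case $\mu\le\mu_0$.* Here $H\le\mu_0$, so $|\alpha^*|\ge1/(2L)$ if $\mu_0$ is small. Write
$$f-f^*=(f_0-f_0^*)+(f_1-f_1^*)\mathbf 1_G+f_1^*(\mathbf 1_G-\mathbf 1_{G^*}).$$
Let $Q$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $f_1-f_1^*$ at $q(u)$, in the variables $(X,s)$. By (11), the second term is within $C(\eta|Q|+b^\beta)$ of $Q\chi_0$.

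For the third term let $G_t\in\mathcal G$, $0\le t\le1$, have support function $g-t(g-g^*)$ and outer normal $\nu_t$. The normal velocity of a moving convex surface is the derivative of its support function. So for smooth $F$,
$$\int F(\mathbf 1_G-\mathbf 1_{G^*})\,dx=\int_0^1\!\int_{\partial G_t}F\,(g-g^*)(\nu_t)\,d\mathcal H^{d-1}\,dt.$$
Take $F=f_1^*\psi_{z,u}$, where $z$ has coordinates $\zeta$ with $|\zeta|\le1$. Over $\{b|X|\le r/2\}$ the upper part of $\partial G_t$ is a graph, on which
$$s=-t\mu+O(\eta|X|^2),\qquad d\mathcal H^{d-1}=(1+O(\eta|X|))\,b^{d-1}dX,\qquad|\nu_t-u|\le Cb|X|.$$
By (ii) and $b\le\eta H^{1/\beta}$, we have $(g-g^*)(\nu_t)=H(1+O(\eta|X|))$ there. The rest of $\partial G_t$ is at distance at least $r/2$ from $q(u)$. On it $|\psi_{z,u}|\le Cb/w$, so it contributes $O(\eta\mu)$. Consequently the third term is within $C(\eta+\mu_0)\mu$ of $\alpha^*\mu\,\delta_0(s)$, where $\delta_0$ is the Dirac measure.

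As $b^\beta\le\eta\mu$, we obtain
$$\|f-f^*-Q\chi_0-\alpha^*\mu\,\delta_0(s)\|_*\le C(\eta+\mu_0)(|Q|+\mu). \tag{12}$$
Near $(0,3/2)$ the Fourier transforms of $X^\nu s^j\chi_0$ and $\delta_0(s)$ are nonzero multiples of $\partial^\nu\delta_0(\xi')\,\xi_d^{-j-1}$ and $\delta_0(\xi')$. These are linearly independent. By (10), $\|\cdot\|_*$ is a norm on the finite-dimensional space spanned by $\delta_0(s)$ and the functions $Q\chi_0$. Hence
$$\|Q\chi_0+\alpha^*\mu\,\delta_0(s)\|_*\ge c(|Q|+\mu).$$
Fix $\mu_0$ so small that, for all $\eta\le\mu_0$, the right-hand side of (12) is at most half of this bound. Then $\|f-f^*\|_*\ge c\mu/2$.

*The case $\mu>\mu_0$.* By (11) and the Lipschitz continuity of $f_1$ and $f_1^*$,
$$\|f-f^*-(\alpha\chi_0-\alpha^*\chi_\mu)\|_*\le C\eta.$$
The quantity $\|\alpha\chi_0-\alpha^*\chi_\mu\|_*$ is continuous on the compact set $1/L\le|\alpha|\le L$, $|\alpha^*|\le L$, $\mu_0\le\mu\le\infty$. It is positive there by (10). Indeed, near $(0,3/2)$ the Fourier transform is a nonzero multiple of $\delta_0(\xi')(\alpha-\alpha^*e^{i\mu\xi_d})/\xi_d$, with the second term absent when $\mu=\infty$. So the quantity has a positive minimum, and it remains to take $\eta$ small. ∎

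### Proof of Lemma 3

*The case $m\ge2$.* The count (8) is immediate. The assumptions give
$$b^2/\eta\le w\le b\le\sqrt\epsilon,\qquad w\le\epsilon,\qquad\eta h/w\le1.$$
Fix an admissible pair and write $V=V_{z,u}$.

By the support condition on $\hat\psi$, the function $V(\cdot+E)$ vanishes unless the angle between $u$ and $E^\perp$ has tangent at most $w/b=\sqrt\epsilon$. Such subspaces $E$ have measure at most $C\epsilon^{m/2}$. For each of them, $v=\pi u/|\pi u|$ satisfies $|v-u|\le\sqrt\epsilon$ and $v\cdot u\ge2^{-1/2}$.

In (5) substitute $\xi=sv/w+\zeta/b$, with $\zeta\in E^\perp\cap v^\perp$. Then $\zeta\perp u$. Apart from the exponential, the integrand becomes
$$w^{-m}(s^2+\epsilon|\zeta|^2)^{m/2}\,\hat\psi\big(\zeta+sv'/\sqrt\epsilon,\ s\,v\cdot u\big).$$
This is $w^{-m}$ times a function supported in $\{1\le|s|\le3,\ |\zeta|\le1\}$ whose derivatives of each order are uniformly bounded. Write $y-\pi z=y_1v+y_2$ with $y_2\perp v$, and put $J=1+|y_1|/w+|y_2|/b$. Integration by parts gives
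$$|V|\le Cw^{-m-1}b^{m+1-d}J^{-d-4},\qquad\text{hence}\qquad\int|V|\,dP\le C\epsilon^{m/2}w^{-m}=Cb^{-m}.$$

Admissibility and (i) give $|z-\tilde q(v)|\le C\sqrt\epsilon$ and $|(z-\tilde q(v))\cdot v|\le C\epsilon$. By (3),
$$|t_{\tilde G}(P)|\le C(\epsilon+|y_1|+|y_2|^2)\le C\epsilon J^2.$$
By (iii), the integral that normalizes $p$ is at most $C\epsilon$. So on $\{|y|\le2\}$ we have $1/p\le C\epsilon J^4$ and
$$|V|/p\le CU,\qquad U=\epsilon\, w^{-m-1}b^{m+1-d}=\epsilon^{(1-m)/2}b^{-d}.$$

The transform $\mathcal Rf$ is bounded and vanishes for $|y|>2$. Thus $\hat\Lambda$ is unbiased, and its summands have $j$-th absolute moments at most $j!\,C^jU^{j-1}b^{-m}$. Since $\lambda\le1\le b^{-m}$, Bernstein's inequality yields
$$\mathbb P\{|\hat\Lambda(z,u)-\langle f,\psi_{z,u}\rangle|>\lambda\}\le2e^{-cN\lambda^2b^m/U}\le2\exp\{-cNh^{1/\gamma_1}\epsilon^{-\kappa}\}\le2n^{-cC_2}.$$
The set $\mathcal N$ has at most $Cn^{4d}$ elements. For large $C_2$, all deviations on $\mathcal N$ are therefore at most $\lambda$ with probability at least $1-n^{-2}$.

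On this event $f^*$ exists, and $|\langle f-f^*,\psi_{z,u}\rangle|\le3\lambda$ on $\mathcal N$. This expression is $(C/w)$-Lipschitz in $(z,u)$. If $h_*$ is small, it is at most $4\lambda$ for all admissible pairs.

Suppose that $d_\infty(G,G^*)>h$. Lemma 2, with $f$ and $f^*$ interchanged if necessary, gives a pair at which the expression is at least $c_0\min(1,h/w)\ge5\lambda$. Both bodies are within $2\epsilon$ of $\tilde G$, so by (ii) this pair is admissible for a suitable $C_1$. This is a contradiction.

*The case $m=1$.* There are at most $Cb^{1-d}$ pairs $(e,\omega)$ and $C\epsilon/h$ offsets for each, which gives (8). For large $C_2$, with probability at least $1-n^{-2}$ every mean $\bar Y_\nu$ is within $\lambda/4$ of its expectation. We work on this event.

Fix a pair and write $\rho=\rho_G(e,\omega)$. Each of $G,\tilde G$ lies in the dilate of the other by $1+\epsilon/r$, so $|\rho-\rho_{\tilde G}|\le\epsilon/r$. Let $s_j$ be the first offset with $s_j\ge\rho$. The function $f_1\mathbf 1_G$ contributes nothing at the offsets $s_\nu$ with $\nu\ge j$.

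The depth of the line $s\omega+\mathbb Re$ is concave and 1-Lipschitz in $s$. It is at least $r$ at $s=0$ and vanishes at $s=\rho\le1$. At $s_{j-2}$ it therefore lies in $[r\delta,2\delta]$. By the inner ball in (i), that line cuts a chord of length at least $2r\sqrt\delta$ from $G$. Since $f_1$ has constant sign on $G$, the contribution of $f_1\mathbf 1_G$ there is at least $4\lambda$ in modulus. One of its two increments between $s_{j-2}$ and $s_j$ is then at least $2\lambda$ in modulus.

The increments of $\mathcal Rf_0$ are at most $C\delta\le\lambda/4$. Hence $\hat\rho\in\{s_{j-2},s_{j-1}\}$ and $|\hat\rho-\rho|\le2\delta$. It follows that $G^*$ exists and that $|\rho_G-\rho_{G^*}|\le5\delta=h/2$ for all pairs.

Suppose that $H=d_\infty(G,G^*)>h$. By symmetry we may assume that $g(u_0)-g^*(u_0)=H$ for some $u_0$. By (ii), $g-g^*\ge H/2$ within distance $ch^{1/\beta}$ of $u_0$.

The great circle contains a vector orthogonal to $u_0$, so $|e\cdot u_0|\le b$ for one of the chosen $e$. The outer normal of the shadow $\pi G$ at $\rho_G(e,\omega)\omega$ takes every value in $S\cap e^\perp$. It is a $C$-Lipschitz function of $\omega$, by (2) and $B(o,r)\subset G$. So for one of the chosen $\omega$ this normal $u$ satisfies $|u-u_0|\le Cb$. If $\eta_1$ is small,
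$$\rho_G\,\omega\cdot u=g(u)\ge g^*(u)+H/2\ge\rho_{G^*}\,\omega\cdot u+H/2.$$
Since $0<\omega\cdot u\le1$, we get $\rho_G-\rho_{G^*}>h/2$, a contradiction. ∎

### Proof of Theorem 1

Let $k\le k_0$ and $K_j=K2^{k-j}$. For large $n$ the $h_j$ decrease and lie in $[1/n,h_*]$ for $j\ge1$, so Lemma 3 applies. If $m\ge3$, the single scan costs at most $Cn/K$.

Let $m\le2$. We have $\gamma_j\le\gamma_1(1+\kappa\gamma_{j-1})$ and $1/\gamma_1-\kappa\ge1$, so
$$h_j^{-1/\gamma_1}h_{j-1}^\kappa\ln n\le2n/K_j.$$
If $m=2$ and $\epsilon=h_j^{2/\beta}$, the bound (8) equals $Ch_j^{-1/\gamma_\infty}\ln n\le Cn/K_j$. In every case the total cost is at most $Cn/K$, which is at most $n$ for large $K$.

Apply Lemma 3 conditionally on the earlier scans. All scans succeed with probability at least $1-k/n^2$, and the loss never exceeds 1. So the risk is at most $h_k+1/n$, which proves the bound for $k\le k_0$.

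Finally, $\gamma_\infty-\gamma_{k_0}\le\theta^{k_0}\le1/\ln n$. The bound for $k_0$ is thus at most $C(\ln n/n)^{\gamma_\infty}$. This covers all $k\ge k_0$. ∎

### Proof of Theorem 2

In this proof and the next we take $f=\mathbf 1_G$. Every function close enough to $1/2$ in $C^\beta(S)$ is the support function of a body in $\mathcal G$, because the principal radii are the eigenvalues of $gI+\nabla^2g$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$.

Put $\ell=(\ln n/n)^{\gamma_\infty/\beta}$ and $h=c_1\ell^\beta$, with $c_1$ small. Take $10\ell$-separated points $z_1,\dots,z_M\in S$ with $M\asymp\ell^{1-d}$. For $\omega\in\{0,1\}^M$ let
$$g_\omega(v)=\tfrac12+h\sum_i\omega_i\,\phi(|v-z_i|/\ell),$$
and let $\omega^i$ be $\omega$ with its $i$-th coordinate changed.

Apply Lemma 1(a) for all $z$ with $|z-z_i|\le\ell$, and then Lemma 1(b) with $h\le\tau\le2$. For every flat this gives
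$$\sum_i\big[\mathcal R(\mathbf 1_{G_\omega}-\mathbf 1_{G_{\omega^i}})(P)\big]^2\le CI,\qquad I=\begin{cases}h,&m=1,\\h^2,&m=2,\\h^2\ell^{m-1},&m\ge3.\end{cases}$$
By the chain rule for the Kullback–Leibler divergence, every sequential procedure satisfies
$$\frac1M\sum_iKL(\mathbb P_\omega,\mathbb P_{\omega^i})\le CnI\ell^{d-1}\le Cc_1\ln n. \tag{13}$$

Suppose that its maximal risk is less than $h/4$. Then the index $\hat\omega$ of the body nearest to $\hat G$ satisfies $\mathbb P_\omega(\hat\omega=\omega)\ge1/2$ for all $\omega$. By the data processing inequality,
$$KL(\mathbb P_\omega,\mathbb P_{\omega^i})\ge-\tfrac12\ln\mathbb P_{\omega^i}(\hat\omega=\omega)-\ln2.$$
The average of $\mathbb P_{\omega^i}(\hat\omega=\omega)$ over $(\omega,i)$ equals that of $\mathbb P_\omega(\hat\omega=\omega^i)$, which is at most $1/M$. By Jensen's inequality the average divergence is at least $\frac12\ln M-\ln2\ge c\ln n$. For small $c_1$ this contradicts (13). ∎

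### Proof of Theorem 3

The prior has one level of perturbations for each scan. Nested scales are also used in lower bounds for batched optimization [Duchi, Ruan and Yun (2018)]. Here we show that $j$ scans leave level $j$ essentially unknown, which prevents scan $j+1$ from being aimed well enough to reveal level $j+1$.

If $\gamma_k=\gamma_\infty$, the claim follows from Theorem 2. The same is true if $n^{\gamma_1\theta^{k-1}}<5^\beta$, since then $n^{\gamma_\infty-\gamma_k}\le5^\beta$. Assume that neither holds. Then $m\le2$ and $\gamma_j=\gamma_1(1+\kappa\gamma_{j-1})$ for $1\le j\le k$. In this proof put
$$N=k^2n\ln n,\qquad\alpha=c_1/k,\qquad\ell_j=N^{-\gamma_j/\beta},\qquad h_j=\alpha\ell_j^\beta,\qquad0\le j\le k.$$
Our assumption gives $5\ell_j\le\ell_{j-1}$. Let $a_j$ be the function $a$ of Lemma 1 with parameters $(\ell_j,h_j)$.

*The prior.* Let $\{z_{ji}\}_i$ be a maximal $\ell_j$-separated subset of $S$. Let $T=(T_{ji})$ have independent coordinates, uniform on $[0,1]$, and set
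$$g_T(v)=\tfrac12+\sum_{j=0}^k\sum_iT_{ji}\,h_j\,\phi(|v-z_{ji}|/\ell_j).$$
At each level the supports have bounded overlap, so $\|g_T-\frac12\|_{C^\beta}\le Cc_1$. For small $c_1$, all the functions $g_T+s$ with $|s|\le\alpha$ define bodies in $\mathcal G$.

Run the given procedure on the body with support function $g_T$. Let $\mathcal Y_j$ consist of the auxiliary randomness and the data of the first $j$ scans. Let $Z$ be uniform on $S$ and independent of $(T,\mathcal Y_k)$.

Obtain $T^{(j)}$ from $T$ by independently resampling the one coordinate $T_{ji}$ for which $z_{ji}$ is nearest to $Z$. The corresponding bump equals 1 on $\{|v-Z|\le\ell_j\}$ and vanishes on $\{|v-Z|>4\ell_j\}$. Let $\Delta_j$ be the total variation distance between the laws of
$$(Z,T,\mathcal Y_j)\qquad\text{and}\qquad(Z,T^{(j)},\mathcal Y_j).$$
In both triples the data are generated by $T$. Clearly $\Delta_0=0$. We shall prove that
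$$\Delta_j\le\Delta_{j-1}+1/(4k). \tag{14}$$

*A bound on total variation.* Let $\mathbb P,\mathbb P^*$ be the laws of $\mathcal Y_j$ under two images $f,f^*$. Let $D$ be the sum of $[\mathcal R(f-f^*)(P)]^2$ over the measurements in the first $j$ scans. Under $\mathbb P$, the log-likelihood ratio is $M-D/2$, where $M$ is the final value of a martingale with predictable variation $D$. Stopping before this variation exceeds a level $x\le1$ shows that $\mathbb E[|M|;D\le x]\le\sqrt x$. Hence
$$TV(\mathbb P,\mathbb P^*)=\mathbb E(1-e^{M-D/2})_+\le\mathbb P(D>x)+2\sqrt x. \tag{15}$$

*The induction step.* For a coefficient array $T'$ define
$$X_j(T')=\sum_Pa_j^2(P;g_{T'},Z),$$
where $P$ runs over the measurements actually made in the first $j$ scans. These flats are determined by $\mathcal Y_{j-1}$.

Given $Z$, the arrays $T$ and $T^{(j)}$ are exchangeable. So $\Delta_j$ is at most the mean total variation distance between the laws of $\mathcal Y_j$ under $T$ and under $T^{(j)}$. Using Lemma 1(a) and (15), and then the definition of $\Delta_{j-1}$, we obtain
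$$\Delta_j\le\mathbb P\{X_j(T)>x\}+2\sqrt x\le\Delta_{j-1}+x^{-1}\mathbb EX_j(T^{(j-1)})+2\sqrt x. \tag{16}$$

The quantity $a_j(P;g,Z)$ depends only on the restriction of $g$ to $\{|v-Z|\le5\ell_j\}$. On that cap,
$$g_{T^{(j-1)}}=g_T+\vartheta h_{j-1},$$
where $\vartheta\in[-1,1]$ has conditional density at most 1 given $(Z,T,\mathcal Y_k)$. Therefore
$$\mathbb EX_j(T^{(j-1)})\le\mathbb E\sum_P\int_{-1}^1a_j^2(P;\,g_T+\vartheta h_{j-1},\,Z)\,d\vartheta.$$
Now average over $Z$, which is independent of $T$ and of the flats. The constant $\vartheta h_{j-1}$ is simply added to the depth, so (4) gives
$$\mathbb EX_j(T^{(j-1)})\le Cn\,\ell_j^{d+m-2}h_j^2\,\sup_t\int_{-1}^1\big(|t+\vartheta h_{j-1}|+h_j\big)^{-\kappa}d\vartheta.$$
Here $\kappa\in\{1/2,1\}$ and $h_{j-1}/h_j\le N\le n^4$, so the integral is at most $Ch_{j-1}^{-\kappa}\ln n$. The recursion for $\gamma_j$ gives $\ell_j^{d+m-2}h_j^2h_{j-1}^{-\kappa}=\alpha^{2-\kappa}/N$. Hence
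$$\mathbb EX_j(T^{(j-1)})\le Cc_1k^{-3}.$$
Taking $x=(12k)^{-2}$ and $c_1$ small in (16) proves (14).

*Conclusion.* By (14), $\Delta_k\le1/4$. Given $(Z,T,\mathcal Y_k)$, the value $g_{T^{(k)}}(Z)$ is uniform on an interval of length $h_k$. It therefore differs from $\hat g(Z)$ by more than $h_k/4$ with probability at least $1/2$. Consequently
$$\mathbb P\{|\hat g(Z)-g_T(Z)|>h_k/4\}\ge1/4.$$
The Bayes risk is thus at least $h_k/16\ge ck^{-3}(n\ln n)^{-\gamma_k}$. ∎

### Proof of Theorem 4

By Theorems 1–3, a fixed number $k$ of scans suffices if $\gamma_k=\gamma_\infty$. Otherwise $\mathcal E_{n,k}/\mathcal E_{n,\infty}\to\infty$. This gives (a).

For $m=2$ we have $\theta=\beta/(4\beta+2d)$, and $\gamma_k=\gamma_\infty$ is equivalent to
$$\theta^k\le\frac{\beta-2}{4\beta+2d-2}.$$
For $k=2$ the condition $\gamma_1(1+\theta)\ge\gamma_\infty$ reads $\beta(2\beta+d-1)\ge2(2\beta+d)$. Since $\mathcal E_{n,k}$ is nonincreasing in $k$, (b) follows.

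In case (c), sufficiency is Theorem 1. For necessity, note that $\gamma_\infty-\gamma_k=\gamma_\infty\theta^k$. If $k_n$ scans suffice, then for those $n$ with $k_n\le k_0$ Theorems 1 and 3 give
$$n^{\gamma_\infty\theta^{k_n}}\le Ck_0^3\ln^2n.$$
Thus $\theta^{k_n}\ln n\le C\ln\ln n$, which is the stated bound. ∎
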